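# A short proof of a ball convergence theorem for three-step variants of Newton's method

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the local convergence theorem of Argyros and George (Arab J Math 4:81–90, 2015) for a three-step method that approximates a simple zero of a real or complex function with bounded Lipschitz derivative. The original proof treats the last substep with three additional hypotheses on divided differences, three auxiliary majorants and a choice between two bounds. We replace these by a single estimate, which shows that inside the ball the last substep at most doubles the error. The theorem follows with its original radius, error bounds and uniqueness statement, and the three additional hypotheses turn out to be unnecessary.

**Mathematics Subject Classification** 65H05

## 1 Introduction

Let $S$ be $\mathbb R$ or $\mathbb C$, let $D\subseteq S$ be convex, and let $F:D\to S$ be differentiable. We consider the iterative approximation of a simple solution $x^*$ of

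$$F(x)=0. \tag{1.1}$$

A ball convergence theorem gives an explicit ball around $x^*$ in which every starting point leads to $x^*$, together with bounds on the errors.

Write $[x,y]=(F(y)-F(x))/(y-x)$ for $x\ne y$, and $[x,x]=F'(x)$. For a fixed $\beta\in[0,\frac32]$, we study the method

$$
\begin{aligned}
y_n&=x_n-\frac23\,\frac{F(x_n)}{F'(x_n)},\\
z_n&=x_n-\frac12\,\frac{F(x_n)}{F'(x_n)}-\frac12\,\frac{F(x_n)}{B_n},\\
x_{n+1}&=z_n-\frac{F(z_n)}{A_n},
\end{aligned}\tag{1.2}
$$

where

$$
\begin{aligned}
B_n&=F'(x_n)+\beta\,\bigl(F'(y_n)-F'(x_n)\bigr),\\
A_n&=[y_n,z_n]+2\bigl([x_n,z_n]-[x_n,y_n]\bigr)+\frac{y_n-z_n}{y_n-x_n}\bigl([x_n,y_n]-F'(x_n)\bigr).
\end{aligned}
$$

If $x_n=x^*$, the formula for $A_n$ contains $0/0$. As usual, the iteration then stops and all later iterates are taken to be $x^*$.

The method displayed by Argyros and George [2] has $\beta=\frac23$. Their proof works with $\beta=\frac32$, for which the first two substeps are Jarratt's method [5]. The parameter lets us cover both. The denominator $A_n$ comes from Hermite interpolation and appears in Wang and Liu [8]. Schemes of this kind are discussed under the heading of eighth-order methods in [2, 6], but the order for smooth $F$ plays no part here.

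Theorem 2.1 of [2] provides a convergence ball using only $F'$ and first divided differences. Related results appear in [3, 4]; we know of no other proof of this particular theorem. Much of the proof in [2] is devoted to inverting $A_n$. The quotient $(y_n-z_n)/(y_n-x_n)$ is expanded and bounded by a function $p$. Two majorants $p_1,p_2$ are then derived, using four further Lipschitz constants, and one of the two is selected.

All of these steps can be omitted. The Lipschitz condition on $F'$ cancels the denominator $y_n-x_n$, so $|A_n-[y_n,z_n]|$ is bounded by a multiple of $|z_n-y_n|$. That distance is already controlled by the analysis of the first two substeps. The outcome is the inequality $|x_{n+1}-x^*|\le 2|z_n-x^*|$, which is at least as strong as the corresponding bound in [2].

Section 2 proves the convergence theorem and deduces the statement of [2]. Section 3 compares the two radii on an example, and Section 4 concludes.

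## 2 Local convergence of method (1.2)

We denote by $U(v,s)$ the open ball in $S$ with center $v$ and radius $s$, and by $\bar U(v,s)$ its closure. Fix $L_0,L>0$ and $M\in(0,3)$. The functions $g_0,g_1,g_2$ below are those of [2]; we give names to the two summands of $g_2$.

On $[0,1/L_0)$ put

$$
a(t)=\frac{Lt}{2(1-L_0t)},\qquad g_1(t)=a(t)+\frac{M}{3(1-L_0t)},\qquad g_0(t)=\frac{L_0t}{2}\bigl(5+3g_1(t)\bigr).
$$

These functions are increasing, and $g_1$ equals $1$ at $r_1=2(1-M/3)/(2L_0+L)$. The function $g_0$ runs from $0$ to $\infty$, so it equals $1$ at a unique point $r_0$. On $[0,r_0)$ put

$$
b(t)=\frac{3ML_0t\,(1+g_1(t))}{4(1-L_0t)(1-g_0(t))},\qquad g_2(t)=a(t)+b(t).
$$

The function $g_2$ also increases from $0$ to $\infty$. Let $\rho$ be the point where it equals $\frac12$, and set $R=\min\{r_1,\rho\}$. Then

$$
L_0t<1,\quad g_0(t)<1,\quad g_1(t)<1,\quad g_2(t)<\tfrac12\qquad\text{for } 0\le t<R. \tag{2.1}
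$$

**Theorem 2.1** *Let $F:D\to S$ be differentiable on the convex set $D$, and let $x^*\in D$ satisfy $F(x^*)=0$ and $F'(x^*)\neq0$. Assume that, for some $L_0,L>0$, some $M\in(0,3)$ and all $x,y\in D$,*

$$
\begin{aligned}
|F'(x^*)^{-1}(F'(x)-F'(x^*))|&\le L_0|x-x^*|,\\
|F'(x^*)^{-1}(F'(x)-F'(y))|&\le L|x-y|,\\
|F'(x^*)^{-1}F'(x)|&\le M.
\end{aligned}\tag{2.2}
$$

*Let $0<r\le R$ and $\bar U(x^*,r)\subseteq D$. Then, for every $\beta\in[0,\frac32]$ and $x_0\in U(x^*,r)$, the iterates (1.2) are well defined, lie in $U(x^*,r)$ and converge to $x^*$. Whenever $e_n=|x_n-x^*|$ is nonzero,*

$$|y_n-x^*|\le g_1(e_n)\,e_n<e_n<r, \tag{2.3}$$

$$|z_n-x^*|\le g_2(e_n)\,e_n<e_n, \tag{2.4}$$

$$|x_{n+1}-x^*|\le 2|z_n-x^*|\le 2g_2(e_n)\,e_n<e_n. \tag{2.5}$$

*If $0<T<2/L_0$ and $\bar U(x^*,T)\subseteq D$, then $F$ has no zero in $\bar U(x^*,T)$ other than $x^*$.*

*Proof* The method and the hypotheses are invariant under translating the variable and multiplying $F$ by a nonzero constant. We may therefore assume $x^*=0$ and $F'(0)=1$. Note that $M\ge|F'(0)|=1$.

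For $v,v',v''\in D$ we have $F(v)=v\,[v,0]$ and $[v,v']=\int_0^1F'((1-\theta)v+\theta v')\,d\theta$. Integrating (2.2) gives

$$
|[v,v']-1|\le\frac{L_0}{2}(|v|+|v'|),\qquad |[v,v']-[v,v'']|\le\frac L2|v'-v''|,\qquad |[v,v']|\le M. \tag{2.6}
$$

Consider one iteration starting at $x$, where $0<t=|x|<r$. We omit the index $n$ and write $x_+$ for the next iterate. Put $\varepsilon=L_0t$, and let $a,b,g_0,g_1,g_2$ denote the values of these functions at $t$. They satisfy (2.1).

*First substep.* Since $|F'(x)|\ge1-\varepsilon>0$, the Newton correction $u=F(x)/F'(x)=x\,[x,0]/[x,x]$ is defined. By (2.6),

$$
|x-u|=t\,\frac{|[x,x]-[x,0]|}{|F'(x)|}\le at,\qquad |u|\le\frac{\min\{M,\,1+\varepsilon/2\}}{1-\varepsilon}\,t. \tag{2.7}
$$

Hence $y=(x-u)+u/3$ satisfies $|y|\le g_1t<t$. This proves (2.3) and shows that $y\ne x$.

*Second substep.* By the first condition in (2.2), $|B-F'(x)|\le\frac32(1+g_1)\varepsilon$. Thus $|B-1|\le\varepsilon+\frac32(1+g_1)\varepsilon=g_0<1$, so $z$ is defined, and

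$$
z=(x-u)+w,\qquad w=\frac{u\,(B-F'(x))}{2B},\qquad |w|\le\frac{Mt}{1-\varepsilon}\cdot\frac{3(1+g_1)\varepsilon}{4(1-g_0)}=bt. \tag{2.8}
$$

Therefore $|z|\le(a+b)t=g_2t<t/2$, which proves (2.4).

*Third substep.* The middle inequality in (2.6) gives

$$
|A-[y,z]|\le L|z-y|+\frac{|y-z|}{|y-x|}\cdot\frac L2|y-x|=\frac{3L}{2}|z-y|. \tag{2.9}
$$

Now $z-y=w-u/3$ and $Lt/2=(1-\varepsilon)a$. Combining (2.6)–(2.9), we obtain

$$
\begin{aligned}
|A-1|&\le\frac L2|u|+\frac{3L}{2}|w|+\frac{L_0}{2}(|y|+|z|)\\
&\le a+3ab+\frac\varepsilon2\,(a+g_1+g_2)\\
&\le a+3ab+\frac23\,b.
\end{aligned}
$$

The last line uses $a+g_2\le2g_2<1$ and $b\ge\frac34(1+g_1)\varepsilon$, the latter because $M\ge1$. Since $a<\frac12-b$, it follows that

$$
|A-1|\le\frac12+\frac76\,b-3b^2\le\frac12+\frac{49}{432}<\frac58. \tag{2.10}
$$

In particular $A\ne0$, and $x_+$ is defined. Moreover, $\frac52\varepsilon\le g_0<1$ and $|z|<t/2$, so (2.6) gives $|[z,0]-1|\le\varepsilon/4<\frac18$. Consequently

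$$
|x_+|=|z|\,\frac{|A-[z,0]|}{|A|}\le\frac{5/8+1/8}{3/8}\,|z|=2|z|,
$$

which proves (2.5).

*Convergence and uniqueness.* Since $g_2$ is increasing, induction shows that all iterates are defined and that $|x_n|\le c^n|x_0|$, where $c=2g_2(|x_0|)<1$. Hence $x_n\to0$. Finally, if $0<|v|\le T$, then $|[v,0]-1|\le L_0T/2<1$, and so $F(v)=v\,[v,0]\ne0$. $\square$

The remaining functions of [2] are needed only to state the theorem in its original form. Given $L_1,\dots,L_4>0$, define on $[0,r_0)$

$$
\begin{aligned}
p(t)&=\frac{2(1+L_0t)+\frac32L_0(1+g_1(t))t}{4(1-g_0(t))},\\
p_1(t)&=\bigl(5L_1+(L_0+L_1)p(t)+(2+p(t))L_2g_1(t)+3L_2g_2(t)\bigr)t,\\
p_2(t)&=\bigl(L_1+L_4p(t)+(2L_3+L_4p(t))g_1(t)+(L_2+2L_3)g_2(t)\bigr)t.
\end{aligned}
$$

Let $p_0$ be whichever of $p_1,p_2$ reaches the value $1$ later (either one in case of a tie). Where $p_0(t)<1$, put

$$g_3(t)=\Bigl(1+\frac{M}{1-p_0(t)}\Bigr)g_2(t).$$

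The radius of [2], which we call $r_*$, is the first positive point at which one of $g_1,g_2,g_3,p_1,p_2$ equals $1$.

**Corollary 2.2** ([2, Theorem 2.1]) *Let $F,x^*,L_0,L,M$ and $\beta$ be as in Theorem 2.1, let $L_1,\dots,L_4>0$, and assume $\bar U(x^*,r_*)\subseteq D$. Then, for every $x_0\in U(x^*,r_*)$, the iterates (1.2) are well defined, lie in $U(x^*,r_*)$ and converge to $x^*$. Whenever $e_n\ne0$, they satisfy (2.3) and (2.4) with $r=r_*$, and*

$$|x_{n+1}-x^*|\le g_3(e_n)\,e_n<e_n. \tag{2.11}$$

*If $T\in[r_*,2/L_0)$ and $\bar U(x^*,T)\subseteq D$, then $F$ has no zero in $\bar U(x^*,T)$ other than $x^*$.*

*Proof* On $[0,r_*)$ we have $g_1<1$ and $0\le p_0<1$. Since $M\ge1$, we also have $2g_2\le g_3<1$ there. Hence $r_*\le R$, Theorem 2.1 applies with $r=r_*$, and (2.5) implies (2.11). $\square$

**Remark 2.3**

1. In [2] it is further assumed that, for all $x,y,z\in D$,

   $$
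   \begin{aligned}
   |F'(x^*)^{-1}([x,y]-F'(x^*))|&\le L_1|x-x^*|+L_2|y-x^*|,\\
   |F'(x^*)^{-1}([x,z]-[x,y])|&\le L_3|z-y|,\\
   |F'(x^*)^{-1}([x,y]-F'(x))|&\le L_4|x-y|.
   \end{aligned}
   $$

   Corollary 2.2 holds whether or not $L_1,\dots,L_4$ satisfy these inequalities.

2. We have corrected two misprints in the definitions of [2]. There $r_0$ is introduced as a zero of $g_0(t)t-1$, whereas the subsequent argument uses $g_0(r_0)=1$. Also, the brackets in $p_1$ are misplaced, and we use the expression derived in [2, (2.28)]. The exact form of $p_1$ does not affect our proof, which needs only $0\le p_0<1$ on $[0,r_*)$. The proviso $e_n\neq0$ is implicit in [2], since the strict inequalities cannot hold without it.

3. Our treatment of the first two substeps and of uniqueness is that of [2], written with divided differences. The bound on $|x-u|$ is the usual local estimate for Newton's method [7], in the center-Lipschitz form of [1], and the integral formula behind (2.6) is classical. The grouping of the terms of $A$ in (2.9) occurs in [2, (2.29)]. The cancellation of $y-x$ reflects the fact that the last term of $A$ is $y-z$ times a second divided difference, as in [8]. What we add is to estimate $z-y$ as a whole, using (2.7) and (2.8), and to observe that $g_2<\frac12$ then forces the absolute bound (2.10).

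## 3 Numerical example

The following example shows that $R$ can be strictly larger than $r_*$.

**Example 3.1** As in [2], take $F(x)=\sin x$ on $D=\mathbb R$, with $x^*=0$, $L_0=L=M=L_3=L_4=1$ and $L_1=L_2=\frac12$. Then $r_1=\frac49$. Table 1 lists exact values computed from the definitions in Section 2.

**Table 1**

| $t$ | $a(t)$ | $g_1(t)$ | $g_0(t)$ | $b(t)$ | $g_2(t)$ |
|---|---|---|---|---|---|
| $1/7$ | $1/12$ | $17/36$ | $11/24$ | $53/156$ | $11/26$ |
| $2/13$ | $1/11$ | $16/33$ | $71/143$ | $637/1584$ | $71/144$ |

Since $\frac{71}{144}<\frac12$, we have $R>\frac2{13}$. At $t=\frac17$,

$$p_1\ge\tfrac5{14}>\tfrac13,\qquad p_2\ge\tfrac17\bigl(\tfrac12+\tfrac{17}{18}+\tfrac{55}{52}\bigr)>\tfrac13.$$

If $r_*$ exceeded $\frac17$, we would obtain $1>g_3(\frac17)>\frac52\cdot\frac{11}{26}=\frac{55}{52}$, a contradiction. Hence

$$r_*\le\tfrac17<\tfrac2{13}<R.$$

## 4 Conclusion

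Under conditions (2.2), the bounds for the first two substeps of method (1.2) also control the third. In any ball around $x^*$ of radius at most $R$ whose closure lies in $D$, the third substep is defined and at most doubles the error. This proves the full theorem of [2] without its additional hypotheses on divided differences. The resulting radius is at least as large as the original one, and the error bounds are at least as sharp.
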